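\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^{\ast}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\dotp}[2]{\langle #1, #2 \rangle}

\title{A Perceptron-Style Proof that Halfspaces\\ are Learnable with Massart Noise}
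\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Diakonikolas, Gouleakis, and Tzamos (2019) that halfspaces with
Massart noise of rate $\eta<1/2$ can be learned to misclassification error $\eta+\eps$ in time
$\poly(d,b,1/\eps)$, under an arbitrary distribution on $b$-bit points in $d$ dimensions.

We give a short and elementary proof. The learner is a second-order Perceptron that makes one
pass over the examples and applies the same update to each. Its analysis consists of three
telescoping arguments, for a norm, a correlation, and a determinant. It needs no outlier removal,
Forster transform, convex optimization routine, or recursion on unclassified points.
The output is a single halfspace, and the sample complexity is $\tilde O(d^3b/\eps^4)$,
compared with $\tilde O(d^3b^3/\eps^5)$ in the original theorem.
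\end{abstract}

\section{Introduction}

A halfspace is a function $f:\R^d\to\{\pm1\}$ given by $f(\bx)=\sgn(\dotp{\bw}{\bx}-\theta)$
for some $\bw\in\R^d$ and $\theta\in\R$, with the convention $\sgn(0)=1$.
When the labels are clean and the margin is large, the Perceptron learns a halfspace, and
Novikoff's proof of this fact~\cite{Nov62} takes a few lines. This paper concerns the case in
which the margin may be exponentially small and the labels are corrupted as follows.

\begin{definition}[Massart Noise~\cite{Slo88,MN06}]
Let $f:\R^d\to\{\pm1\}$ and $0\le\eta<1/2$. A distribution $\D$ on $\R^d\times\{\pm1\}$ is
\emph{$\eta$-Massart with target $f$} if $\pr[y\ne f(\bx)\mid\bx]\le\eta$ for $(\bx,y)\sim\D$.
The marginal distribution of $\bx$ is arbitrary, and the flip probability may depend on $\bx$
in an unknown way. The \emph{error} of a hypothesis $h$ is
$\err(h)=\pr_{(\bx,y)\sim\D}[h(\bx)\ne y]$.
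\end{definition}

Diakonikolas, Gouleakis, and Tzamos~\cite{DGT19} showed that error $\eta+\eps$ can be reached in
polynomial time when $f$ is a halfspace, answering questions of Sloan~\cite{Slo88} and
Cohen~\cite{Coh97}. The large margin case of their theorem now has very short
proofs~\cite{CKST24,DZ24}. For the general case, every proof we know of relies on a separate
procedure that makes the data well conditioned, and calls it repeatedly from an outer loop.
This leaves a natural question:
\begin{center}
{\em Does the general theorem have a direct proof in the style of Novikoff's?}
\end{center}
We show that it does.

\subsection{Our Results}

We prove the main theorem of~\cite{DGT19} in the following form.

\begin{theorem}[Main Result]\label{thm:main}
Let $\D$ be $\eta$-Massart with an unknown target halfspace on $\R^d$, and suppose that its
examples have bit complexity at most $b$. There is an algorithm that, given $\eps>0$ and i.i.d.\
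samples from $\D$, runs in time $\poly(d,b,1/\eps)$ and with high probability returns a halfspace
$h$ with $\err(h)\le\eta+\eps$.
\end{theorem}

\noindent Theorem~\ref{thm:general} is the quantitative version. It uses
$O(d^3(b+\log d)/\eps^4)$ samples for constant confidence, which is within the bound
$\tilde O(d^3b^3/\eps^5)$ of~\cite[Theorem~2.9]{DGT19}.

\medskip
\noindent{\bf Discussion.}
The contribution of this paper is the proof. It uses only basic linear algebra, the existence of
a vertex in a nonempty polyhedron without lines, and the inequalities of Markov, Chebyshev, and
Hoeffding. The hypothesis is a halfspace, whereas that of~\cite{DGT19} is a decision list;
a proper learner was first obtained in~\cite{CKMY20}. The argument also gives an online mistake
bound that depends only logarithmically on the margin (Remark~\ref{rem:online}).
It does not recover the later results of~\cite{DKT21,DTK23}, which remove the dependence on $b$
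from the sample size and from the number of arithmetic operations, respectively.

\subsection{Technical Overview}

\paragraph{The Perceptron Step.}
Put $\lambda=\eta+\eps$. Suppose that $\bw$ predicts $\hat y$ on an example $(\bx,y)$, and let
$e\in\{0,1\}$ indicate a mistake. The step $(\lambda-e)\hat y\,\bx$ has two known properties.
First, in expectation it is positively correlated with the target vector $\ws$, for every $\bx$.
We may therefore rescale each example as we please. Second, to first order it changes
$\|\bw\|_2^2$ by $2(\lambda-e)|\dotp{\bw}{\bx}|$. A squared norm cannot become negative. So if
we scale each example to have $|\dotp{\bw}{\bx}|=1$, the mistake rate is at most $\lambda$, up to
second-order terms. The obstacle is that this scaling makes examples near the current hyperplane
very long. Capping the scale in terms of the margin $\gamma$ costs $\poly(1/\gamma)$ steps, which
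is exponential in general.

\paragraph{Letting the Norm Adapt.}
We maintain a positive definite matrix $A$ and replace $\bx$ by the positive multiple $\bz$ with
\[
\dotp{\bw}{\bz}^2+r^2=1,\qquad\text{where } r^2=\bz^{\top}A^{-1}\bz .
\]
We take the step with $\bz$ and add a small multiple of $\bz\bz^\top$ to $A$. The one quantity
$r^2$ bounds both the second-order term and the gap between $|\dotp{\bw}{\bz}|$ and $1$.
Hence it suffices to show that $r^2$ is small on average (Lemma~\ref{lem:norm}).

\paragraph{Correlation versus Determinant.}
Let $a=\dotp{\ws}{\bz}/\sqrt{{\ws}^\top A\ws}$ be the margin of $\bz$ in the current geometry.
The step raises our normalized correlation with $\ws$ by at least $\eps|a|$ in expectation.
The change in $A$ may lower it, but only in proportion to $a^2$, and the gain covers this loss.
Since the correlation is bounded, $a^2$ is small on average (Lemma~\ref{lem:corr}).
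Finally, $\ln\det A$ grows in proportion to $r^2$, and $\ln({\ws}^\top A\ws)$ in proportion to
$a^2$. The margin forces $\det A\le({\ws}^\top A\ws/\gamma^2)^d$. Thus $r^2$ is $O(da^2)$ on
average, up to a term in which $\gamma$ appears only as $\ln(1/\gamma)$ (Lemma~\ref{lem:det}).
For $b$-bit examples we can take $\ln(1/\gamma)=\poly(d,b)$, which finishes the proof.

\subsection{Prior and Related Work}

The proof in~\cite{DGT19} applies the outlier removal theorem of~\cite{BFKV96,DV04a}, minimizes a
LeakyReLU loss by stochastic gradient descent, finds a region on which the minimizer is accurate,
and recurses on the remaining points. Chen, Koehler, Moitra, and Yau~\cite{CKMY20} use a
cutting-plane method whose separation oracle builds on the rescaling technique of~\cite{Coh97}.
Their sample bound, $\tilde O(\poly(d,b)/\eps^3)$, has a better dependence on $\eps$ than ours.
The algorithms of~\cite{DKT21,DTK23} replace outlier removal by the computation of a Forster
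transform~\cite{For02}. For evidence that efficient algorithms cannot in general do much better
than error $\eta$, see~\cite{DK22,NT22}.

Several of our ingredients are borrowed. The step direction is the negative LeakyReLU gradient
used in~\cite{DGT19}, which goes back to Bylander~\cite{Byl94}. Weighting it by the inverse of
$|\dotp{\bw}{\bx}|$, capped in terms of $\gamma$, is the idea behind the large margin learners
of~\cite{DKTZ24,DZ24,CKST24}; see also~\cite{CKMY20}. The closest algorithm to ours is the
Perspectron of Chandrasekaran, Kontonis, Stavropoulos, and Tian~\cite{CKST24}, which divides by
$|\dotp{\bw}{\bx}|+\gamma$. Predicting with $A^{-1}\bv$, where $\bv$ is the sum of the steps and
$A$ receives rank-one updates, comes from the second-order Perceptron of Cesa-Bianchi, Conconi,
and Gentile~\cite{CCG05}. Playing a determinant or volume against the length of a feasible vector
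is standard in rescaling algorithms for linear programming~\cite{DV04b,DVZ16,HR16}.
Normalizing each point in a changing norm is the basic operation of the Forster transform, and
shrinking the weights in each round is a familiar device (e.g.,~\cite{DSS08}).
To our knowledge, the new elements are the normalization above and the observation that, under
Massart noise, each step pays for its own change of norm. They allow learning and conditioning to
happen in one update.

\subsection{Preliminaries}

We write $h_{\bw}(\bx)=\sgn(\dotp{\bw}{\bx})$. For a positive definite matrix $A$, let
$\|\bu\|_A=\sqrt{\bu^\top A\bu}$. We use three standard facts, valid for all vectors $\bu,\bz$
and all $\kappa\ge0$, where $B=A+\kappa\bz\bz^\top$:
\begin{equation}\label{eq:facts}
|\dotp{\bu}{\bz}|\le\|\bu\|_A\|\bz\|_{A^{-1}},\qquad
\|\bu\|_{B^{-1}}\le\|\bu\|_{A^{-1}},\qquad
\det B=\big(1+\kappa\|\bz\|_{A^{-1}}^2\big)\det A .
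\end{equation}
The target $f$ has \emph{margin $\gamma\in(0,1]$} on a set of nonzero points if there is a unit
vector $\ws$ such that $f(\bx)\dotp{\ws}{\bx}\ge\gamma\|\bx\|_2$ for every $\bx$ in the set.
As in~\cite{DGT19}, the learner knows $\eta$ and $b$, and bit complexity $b$ means that the
coordinates of the examples are $b$-bit integers.

\section{A One-Pass Algorithm for Halfspaces with Massart Noise}

Fix $\eps>0$ and let $\lambda=\eta+\eps$. We assume $\lambda\le1/2$; the other case is trivial
and is dealt with in Section~\ref{ssec:general}. We begin with the two properties of the step.

\begin{claim}\label{clm:step}
Fix a point $\bx$ and a prediction $\hat y\in\{\pm1\}$. Let $y\in\{\pm1\}$ be a random label
with $\pr[y\ne f(\bx)]\le\eta$, let $e$ be the indicator of $y\ne\hat y$, and let
$c=(\lambda-e)\hat y$. Then $|c|\le1$ and $\E[c]\,f(\bx)\ge\eps$.
\end{claim}
\begin{proof}
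The first bound is clear. Since $e=(1-y\hat y)/2$, we have $2c=y-(1-2\lambda)\hat y$. Therefore
$2\,\E[c]\,f(\bx)\ge(1-2\eta)-(1-2\lambda)=2\eps$.
\end{proof}

Section~\ref{ssec:margin} analyzes the algorithm in terms of $\ln(1/\gamma)$.
Section~\ref{ssec:general} bounds this quantity for $b$-bit examples and deduces
Theorem~\ref{thm:main}.

\subsection{Learning Halfspaces with an Exponentially Small Margin}\label{ssec:margin}

The learner is Algorithm~\ref{alg:main}. The slack $\eps$ in Step~\ref{step:scale} is there only
so that $s_t$ can be a short rational number.

\begin{algorithm}[H]
\caption{Normalized Second-Order Perceptron}\label{alg:main}
\begin{algorithmic}[1]
\State Set $R=12d/\eps^2$, $\kappa=\eps/R$, $\bv_1=\mathbf{0}$, and $A_1=I$.
\For{$t=1,\dots,T$}
  \State Let $\bw_t=A_t^{-1}\bv_t$. Draw $(\bx_t,y_t)\sim\D$ and predict
         $\hat y_t=h_{\bw_t}(\bx_t)$.
  \State\label{step:scale} Without looking at $y_t$, choose $s_t>0$ so that $\bz_t=s_t\bx_t$
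         satisfies
         \[1-\eps\;\le\;\dotp{\bw_t}{\bz_t}^2+\|\bz_t\|_{A_t^{-1}}^2\;\le\;1 .\]
  \State Let $e_t$ be the indicator of $y_t\ne\hat y_t$, and let $c_t=(\lambda-e_t)\hat y_t$.
  \State Set $\bv_{t+1}=(1-2/R^2)(\bv_t+c_t\bz_t)$ and $A_{t+1}=A_t+\kappa\,\bz_t\bz_t^\top$.
\EndFor
\State Return $\bw_1,\dots,\bw_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:margin}
Let $\D$ be $\eta$-Massart with a target that has margin $\gamma$ on the support of $\bx$.
If $T\ge R^2(1+\ln(1/\gamma))$, then with probability at least $2/3$ one of the vectors returned
by Algorithm~\ref{alg:main} satisfies $\err(h_{\bw_t})\le\eta+9\eps$.
\end{theorem}

The analysis follows the length and the margin of $\bz_t$ in the current geometry:
\[
r_t=\|\bz_t\|_{A_t^{-1}},\qquad a_t=\frac{\dotp{\ws}{\bz_t}}{\|\ws\|_{A_t}} .
\]
The sign of $a_t$ is $f(\bx_t)$. By~\eqref{eq:facts} and Step~\ref{step:scale}, we have
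$|a_t|\le r_t\le1$. The update of $A_t$ gives
\begin{equation}\label{eq:growth}
\det A_{t+1}=(1+\kappa r_t^2)\det A_t,\qquad
\|\ws\|_{A_{t+1}}^2=(1+\kappa a_t^2)\,\|\ws\|_{A_t}^2 .
\end{equation}
We first charge the excess mistakes to $\sum_t r_t^2$. Sums and products over $t$ run from $1$
to $T$.

\begin{lemma}[Norm]\label{lem:norm}
For every $t$ we have $\|\bv_t+c_t\bz_t\|_{A_t^{-1}}\le R$. Moreover,
\[
\sum_t e_t\le(\lambda+\eps)T+\frac32\sum_t r_t^2 .
\]
\end{lemma}
\begin{proof}
Let $Q_t=\|\bv_t\|^2_{A_t^{-1}}$ and $Q_t'=\|\bv_t+c_t\bz_t\|^2_{A_t^{-1}}$, and let
$p_t=\hat y_t\dotp{\bw_t}{\bz_t}=|\dotp{\bw_t}{\bz_t}|\in[0,1]$.
Expanding the square, and using the second fact in~\eqref{eq:facts}, we get
\[
Q_t'=Q_t+2(\lambda-e_t)p_t+c_t^2r_t^2,\qquad Q_{t+1}\le(1-2/R^2)\,Q_t' .
\]
In particular $Q_t'\le Q_t+2$. So $Q_t\le R^2-2$ implies $Q_t'\le R^2$, which in turn implies
$Q_{t+1}\le R^2-2$. As $Q_1=0$, the first assertion follows by induction.

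By Step~\ref{step:scale}, $0\le1-p_t\le1-p_t^2\le\eps+r_t^2$. Since $|\lambda-e_t|\le1$, this
gives $(\lambda-e_t)p_t\le\lambda-e_t+\eps+r_t^2$, and hence
\[
Q_{t+1}\le Q_t'\le Q_t+2(\lambda+\eps-e_t)+3r_t^2 .
\]
Sum over $t$ and use $Q_1=0\le Q_{T+1}$.
\end{proof}

Next we bound $\sum_t a_t^2$. The noise assumption enters the analysis only here.

\begin{lemma}[Correlation]\label{lem:corr}
We have $\displaystyle\E\Big[\sum_t a_t^2\Big]\le\frac2\eps\Big(R+\frac{2T}{R}\Big)$.
\end{lemma}
\begin{proof}
Let $m_t=\dotp{\ws}{\bv_t}/\|\ws\|_{A_t}$. By~\eqref{eq:growth},
\[
m_{t+1}=\rho_t\,(m_t+c_ta_t),\qquad\text{where}\quad
\rho_t=\frac{1-2/R^2}{\sqrt{1+\kappa a_t^2}}\in(0,1] .
\]
The inequality $(1+u)^{-1/2}\ge1-u/2$ for $u\ge0$ shows that $1-\rho_t\le2/R^2+\kappa a_t^2/2$.
By~\eqref{eq:facts} and Lemma~\ref{lem:norm},
$|m_t+c_ta_t|\le\|\bv_t+c_t\bz_t\|_{A_t^{-1}}\le R$. Hence $|m_{t+1}|\le R$ and, as
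$\kappa R=\eps$,
\[
m_{t+1}\;\ge\;m_t+c_ta_t-(1-\rho_t)R\;\ge\;m_t+c_ta_t-\frac\eps2a_t^2-\frac2R .
\]
Condition on the first $t-1$ rounds and on $\bx_t$ and $s_t$. This fixes $a_t$ and $\hat y_t$.
Since $a_t=f(\bx_t)|a_t|$, Claim~\ref{clm:step} shows that the conditional expectation of
$c_ta_t$ is at least $\eps|a_t|\ge\eps a_t^2$. Therefore
\[
\E[m_{t+1}]\ge\E[m_t]+\frac\eps2\,\E[a_t^2]-\frac2R .
\]
Sum over $t$ and use $m_1=0$ and $m_{T+1}\le R$.
\end{proof}

The last lemma connects the two sums.

\begin{lemma}[Determinant]\label{lem:det}
We have $\displaystyle\sum_t r_t^2\le2d\sum_t a_t^2+\frac{4d}{\kappa}\ln\frac1\gamma$.
\end{lemma}
\begin{proof}
By the margin assumption, every eigenvalue of $A_{T+1}=I+\kappa\sum_t\bz_t\bz_t^\top$ is at most
\[
1+\kappa\sum_t\|\bz_t\|_2^2\;\le\;\gamma^{-2}\Big(1+\kappa\sum_t\dotp{\ws}{\bz_t}^2\Big)
\;=\;\gamma^{-2}\,\|\ws\|_{A_{T+1}}^2 .
\]
Together with~\eqref{eq:growth}, this gives
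\[
\prod_t(1+\kappa r_t^2)\;=\;\det A_{T+1}\;\le\;\Big(\gamma^{-2}\prod_t(1+\kappa a_t^2)\Big)^d .
\]
Take logarithms and use $u/2\le\ln(1+u)\le u$ for $u\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
By Lemmas~\ref{lem:corr} and~\ref{lem:det}, and the choice of $\kappa$, $T$, and $R$,
\begin{equation}\label{eq:total}
\E\Big[\sum_t r_t^2\Big]\;\le\;\frac{4d}{\eps}\Big(R+R\ln\frac1\gamma+\frac{2T}{R}\Big)
\;\le\;\frac{12d\,T}{\eps R}\;=\;\eps T .
\end{equation}
By Markov's inequality, $\sum_t r_t^2\le4\eps T$ with probability at least $3/4$. In that case
Lemma~\ref{lem:norm} gives $\sum_t e_t\le(\eta+8\eps)T$.

Given the first $t-1$ rounds, $e_t$ is a Bernoulli variable with mean $\err(h_{\bw_t})$.
So the differences $\err(h_{\bw_t})-e_t$ are uncorrelated, with mean zero and variance at most
$1/4$. By Chebyshev's inequality, their sum exceeds $\eps T$ with probability at most
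$1/(4\eps^2T)\le1/12$. Thus, with probability at least $2/3$, the average of $\err(h_{\bw_t})$
over $t$ is at most $\eta+9\eps$.
\end{proof}

\begin{remark}\label{rem:online}
The three lemmas do not use independence of the points. They hold when an adversary chooses each
$\bx_t$ adaptively, subject to the margin condition, provided that $y_t\ne f(\bx_t)$ with
probability at most $\eta$ given $\bx_t$ and the past. Given $T$, choose $\eps$ so that
$T=R^2(1+\ln(1/\gamma))$, and guess at random if $\eta+\eps>1/2$. Lemma~\ref{lem:norm}
and~\eqref{eq:total} then bound the expected number of mistakes by
\[
\eta T+O\big(\sqrt d\,(1+\ln(1/\gamma))^{1/4}\,T^{3/4}\big).
\]
This can be compared with the dimension-free bound $\eta T+O(T^{3/4}/\gamma)$ of~\cite{DKTZ24}.
\end{remark}

\subsection{The General Case}\label{ssec:general}

Now let the examples lie in $X=\{\bx\in\Z^d:\|\bx\|_\infty\le2^b\}$, and let the target be any
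halfspace. Its weights and threshold are arbitrary reals, and examples may lie on its boundary.

\begin{theorem}\label{thm:general}
Let $\D$ be an $\eta$-Massart distribution on $X\times\{\pm1\}$ whose target is a halfspace, and
let $\eps,\delta\in(0,1/2)$. There is an algorithm that draws
$O\big(d^3(b+\log d)\,\eps^{-4}\log(1/\delta)\big)$ samples, performs
$\poly(d,b,1/\eps,\log(1/\delta))$ bit operations, and with probability at least $1-\delta$
returns a halfspace $h$ with $\err(h)\le\eta+\eps$.
\end{theorem}

We use the same algorithm, in dimension $n=d+1$, on the points $\bar\bx=(\bx,1)$.\footnote{If the
coordinates are fractions with $b$-bit numerators and positive $b$-bit denominators, multiply
$\bar\bx$ by the product of the denominators. The argument below then applies with $db$ in place
of $b$.} The classical bound on the weights of a threshold function supplies the margin.
We include its proof.

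\begin{lemma}\label{lem:bits}
For every halfspace $f$ on $\R^d$ there is a unit vector $\ws\in\R^n$ such that
$f(\bx)\dotp{\ws}{\bar\bx}\ge\gamma\|\bar\bx\|_2$ for all $\bx\in X$, where
$\gamma=(n2^b)^{-(n+1)}$.
\end{lemma}
\begin{proof}
Since $X$ is finite, we can lower the threshold of $f$ slightly so that $f$ is unchanged on $X$
and no point of $X$ lies on the boundary. Scaling up the weights and the threshold then shows
that the polyhedron
\[
P=\{\bu\in\R^n: f(\bx)\dotp{\bu}{\bar\bx}\ge1\text{ for all }\bx\in X\}
\]
is nonempty. The vectors $\bar\bx$ span $\R^n$, so $P$ contains no line and has a vertex $\bu$.
This vertex solves $M\bu=\mathbf{1}$ for an invertible integer matrix $M$ whose entries have
absolute value at most $2^b$. By Cramer's rule, $\|\bu\|_\infty\le n!\,2^{bn}\le(n2^b)^n$.
Hence $\|\bu\|_2\|\bar\bx\|_2\le(n2^b)^{n+1}$ for all $\bx\in X$, and we can take
$\ws=\bu/\|\bu\|_2$.
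\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
It suffices to achieve error $\eta+12\eps$ when $1/\eps$ is a power of two. Round $\eta$ up to a
multiple of $\eps$. We need error $\eta+11\eps$ for this new value of $\eta$.

\emph{Error and sample size.}
If $\eta+\eps>1/2$, take the two constant halfspaces as candidates; one of them has error at most
$1/2<\eta+\eps$. Otherwise, run Algorithm~\ref{alg:main} independently
$k=\lceil\log_2(2/\delta)\rceil$ times on examples $(\bar\bx,y)$, and take all $kT$ resulting
halfspaces as candidates. By Lemma~\ref{lem:bits}, Theorem~\ref{thm:margin} applies with
$T=O(d^3(b+\log d)/\eps^4)$. In both cases, with probability at least $1-\delta/2$, some candidate
has error at most $\eta+9\eps$.

Return the candidate with the fewest mistakes on $O(\log(kT/\delta)/\eps^2)$ fresh samples.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all the
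empirical errors are within $\eps$ of the true ones. The output then has error at most
$\eta+11\eps$, and the total number of samples is as claimed.

\emph{Running time.}
We use exact rational arithmetic, so we must check that the numbers stay short. Let
$q_t=\dotp{\bw_t}{\bar\bx_t}^2+\|\bar\bx_t\|^2_{A_t^{-1}}$, and let $s_t$ be $q_t^{-1/2}$
truncated to its $\log_2(4/\eps)$ most significant binary digits. Then
$1\ge s_t^2q_t\ge(1-\eps/2)^2\ge1-\eps$, as Step~\ref{step:scale} requires.

Since $r_t\le1$, we have $\bz_t\bz_t^\top\preceq A_t$, and so $I\preceq A_t\preceq2^TI$.
Also $\|\bv_t\|_{A_t^{-1}}\le R$ by the proof of Lemma~\ref{lem:norm}, and
$1\le\|\bar\bx_t\|_2^2\le n4^b$. It follows that
\[
2^{-T}\le q_t\le(R^2+1)\,n4^b .
\]
Hence every $s_t$ has $O(T)$ binary digits and can be found by binary search on the condition
$s^2q_t\le1$. The formulas
\[
A_t=I+\kappa\sum_{j<t}s_j^2\,\bar\bx_j\bar\bx_j^\top,\qquad
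\bv_t=\sum_{j<t}(1-2/R^2)^{t-j}\,c_js_j\,\bar\bx_j
\]
now show that $A_t$ and $\bv_t$ have bit length $\poly(T)$. Gaussian elimination computes $\bw_t$
and $q_t$ from them in polynomial time. This proves Theorem~\ref{thm:general}, and with it
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

Learning halfspaces with Massart noise to error $\eta+\eps$ needs only the two quantities in
Novikoff's proof, a norm and a correlation, together with a determinant.
Two questions remain about this approach. Can a one-pass update of the same kind achieve sample
complexity proportional to $1/\eps^2$, as is possible up to logarithmic factors with a large
margin~\cite{CKST24,DZ24}? And is there an equally short proof that a number of samples
independent of $b$ suffices, as shown in~\cite{DKT21}?

\end{document}
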